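# Beyond the Target Page: Link Selection for a Whole Website

Claude

*Autonomous unpublished manuscript*

## Abstract

A web link leads to a page on which links must be selected again. Users may follow several links from one page and may come back to it, so a session is a branching process controlled by the web operator. We study how to learn the links of all pages at once, with feedback only from visited pages and a click-through rate threshold on every page. We give an efficient algorithm, Risk-Averse Upper Confidence Bound (**RA-UCB**), whose regret over $T$ sessions on a site with $K$ candidate links is $\tilde O(\sigma\sqrt{KT}+\bar\mu K)$. Here $\bar\mu$ and $\sigma$ bound the mean and standard deviation of the session revenue under the optimal policy alone. The depth of the site, its cycles and the revenue of other policies are unrestricted. The same bound holds for all finite-horizon Markov decision processes with nonnegative rewards, branching or not. When a click pays at most one and sessions have expected length at most $B$, we show that the minimax regret is $\tilde\Theta(\min\{BT,B^{3/2}\sqrt{KT}\})$.

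## 1 Introduction

The revenue of a link is earned after the click. Chen et al. [2018] model this for one target page. They select $L$ of $K$ links to maximize compound revenue, subject to a threshold on the total click-through rate (CTR), and prove $\tilde O(L\sqrt{KT})$ bounds on regret and violation. They also remark that deeper feedback can be modeled by treating each subsequent page as a new target page. They give no guarantee for that problem, although it is the one that the operator of a website faces.

Three difficulties arise beyond the first page. First, the value of a link depends on decisions still being learned on other pages, and those pages give feedback only when users reach them. Second, a page can produce more than one click on average. Replacing CTRs by upper confidence bounds can then turn a cycle of the site into a source of infinite estimated revenue. Third, session revenue has heavy tails. With unit revenue per click, a session of mean length $B$ can have variance of order $B^3$.

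We handle all three by planning with a risk-averse objective, although performance is measured by plain revenue. Risk aversion subtracts a multiple of the variance from each estimate. This absorbs the usual error of order $\sqrt{\mathrm{variance}/n}$ after $n$ samples, so an exploration bonus of order $1/n$ suffices. The only variance left in the regret bound is that of the comparison policy.

We make three contributions. (i) We formulate link selection for a whole site as a branching decision process with a constraint on each page (Section 3). (ii) We design RA-UCB (Section 4) and prove high-probability bounds on its regret and violation (Section 5). Up to logarithms, a site is no harder to learn than a $K$-armed bandit with the same revenue scale. (iii) We prove that the trade-off in the regret bound is optimal, and we determine the minimax regret in terms of session length and of depth (Section 6).

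## 2 Related work

Multi-level link selection was introduced by Cai et al. [2017] and Chen et al. [2018], the latter building on bandits with knapsacks [Badanidiyuru et al., 2013; Agrawal and Devanur, 2014]. We keep the optimistic treatment of the CTR constraint from Chen et al. Work on constrained Markov decision processes (MDPs), such as Zhou [2026], concerns one trajectory of bounded length per episode.

Planning in known branching MDPs is studied by Pliska [1976] and Etessami et al. [2012]. Hahn et al. [2021] prove asymptotic convergence of model-free learning. Without branching, minimax regret is known for stochastic shortest paths [Tarbouriech et al., 2021; Cohen et al., 2021] and for bounded total reward [Zhang et al., 2021].

For episodic MDPs with $S$ states, $A$ actions, horizon $H$ and returns in $[0,H]$, Zhang et al. [2024] prove regret $\tilde O(\sqrt{SAHT\cdot\mathrm{var}}+SAH^2)$. Their variance parameter is a maximum over all policies. Our bound uses only the optimal policy's variance, replaces the range of the return by its optimal mean, and allows unbounded rewards. In exchange it needs one tuning parameter, which Theorem 2 shows to be unavoidable. The union bound over sample-size profiles in Appendix A is their idea. Earlier heavy-tailed results [Bubeck et al., 2013; Zhuang and Sui, 2021] assume moment bounds for every action.

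Exponential utility in MDPs goes back to Howard and Matheson [1972], and Fei et al. [2021] study regret when it is the objective. We use it as a device for a risk-neutral problem. This is in the spirit of the second-order expert bounds of Cesa-Bianchi et al. [2007] and the mean estimator of Catoni [2012].

The closest work is Du and Chen [2022] on branching reinforcement learning. They fix a depth $H$, share parameters across levels, and require each of the $L$ selected actions to fire with probability at most $1/L$. They state a regret bound linear in $H$, and show that regret can be exponential in $H$ without this requirement. We need neither a fixed depth nor a bound on the CTRs. Our result shows that an exponential blow-up can come only from the mean or variance of the optimal revenue. We do not exploit shared parameters, and without sharing we prove that the exponent of the depth is $3/2$.

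## 3 Model

A site has a finite set $\mathcal S$ of pages and a home page $s_0$. Page $s$ has a pool $\mathcal K_s$ of $K_s$ links, a number $L_s\in\{1,\dots,K_s\}$ of slots, and a threshold $h_s\ge0$. The pools are disjoint, and $K=\sum_sK_s$.

At each *view* of page $s$, the operator displays a set $I\subseteq\mathcal K_s$ of size $L_s$. Each $i\in I$ produces an observed outcome $(a,g,\xi)$ from an unknown distribution specific to $i$:

1. $a\in[0,1]$ is the first-level feedback, whose mean $a_i$ is the CTR;
2. $g\in[0,\infty)$ is the revenue collected;
3. $\xi\in\mathbb N^{\mathcal S}$ counts the new views opened on each page.

The three components may be dependent. Outcomes are independent across links and views. A page on which clicks interact can be modeled by taking $L_s=1$ and treating each layout as a link.

A *session* starts with one view of $s_0$. Open views are served in order of opening, and the session ends when none is left. The next session then starts. Let $G_t$ be the total revenue of session $t$. With one page, $\xi=0$ and $g=ab$, this is the model of Chen et al. [2018] with independent links.

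A *policy* $x$ gives each page a distribution $x_s$ over displays, which is sampled afresh at every view. It is *feasible* if
$$a(x_s):=\mathbb E_{I\sim x_s}\sum_{i\in I}a_i\ge h_s\qquad\text{for all }s.$$
Let $G^x$ be the revenue of a session under $x$, and let $\mu(x)=\mathbb EG^x$. The regret against $x$ and the violation on page $s$ are
$$\mathrm{Reg}_x(T)=T\mu(x)-\sum_{t=1}^TG_t,\qquad 
\mathrm{Vio}_s(N)=\sum_{k=1}^N\big[h_s-a(x_{s,k})\big]_+ .$$
Here $x_{s,k}$ is the distribution used at the $k$th view of $s$. A surplus at one view does not cancel a shortfall at another. When $x$ is not specified, we take the supremum of $\mu(x)$ over feasible policies.

Call $s'$ a *destination* of link $i$ if $i$ opens $s'$ with positive probability. The destinations define a directed graph on $\mathcal S$. For $i\in\mathcal K_s$, let $\Gamma_i$ be the number of destinations of $i$ in the strongly connected component of $s$, and put
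$$D=\sum_i(1+\Gamma_i).$$
There are two main cases.

- If each link has at most one destination, as on a website, then $D\le2K$ for every graph.
- If the graph is acyclic, as in any finite-horizon MDP or branching MDP, then $D=K$ for all outcome distributions.

## 4 Algorithm

For $\lambda>0$ and a random variable $Y$ bounded below, define the certainty equivalent
$$C_\lambda(Y)=-\frac1\lambda\ln\mathbb Ee^{-\lambda Y}.$$
It is monotone in $Y$, nonincreasing in $\lambda$, and additive over independent variables. It also has the tower property $C_\lambda(Y)=C_\lambda(C_\lambda(Y\mid\mathcal G))$.

RA-UCB takes a risk level $\theta>0$, an integer bound $M$ on the total number of views, and a failure probability $\delta\in(0,1)$. It does not need to know the graph. Put
$$\iota=\ln\frac{10KM}{\delta},\qquad \gamma=72\iota,\qquad J=1+\lfloor\log_2M\rfloor,\qquad R(z,n)=\sqrt{\frac{\gamma z}{n}}+\frac\gamma n .$$
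Write $\lceil z\rceil_M$ for $z$ rounded up to a multiple of $1/M$.

Let $N_i$ be the number of displays of link $i$ so far. Let $n_i$ be the largest power of two not exceeding $N_i$, with $n_i=0$ if $N_i=0$. The estimates for link $i$ use its first $n_i$ outcomes.

For $V\in[0,1]^{\mathcal S}$ and a fresh outcome of link $i$, let
$$Y_i(V)=\min\{1,\ \theta g+\xi^{\top}V\}.$$
When $V$ is random, $C_\lambda(Y_i(V))$ integrates over the fresh outcome only. Let $Y_{i,k}(V)$ be the same quantity for the $k$th outcome of link $i$, and set
$$\hat C_{i,n}(V)=-\ln\Big(\frac1n\sum_{k=1}^ne^{-Y_{i,k}(V)}\Big).$$
With $\bar a_i$ the empirical CTR, the two indices of link $i$ are
$$\hat w_i(V)=\hat C_{i,n_i}(V)+\frac\gamma{n_i},\qquad 
\hat a_i=\big\lceil\min\{1,\bar a_i+R(\bar a_i,n_i)\}\big\rceil_M .$$
Both equal $1$ when $n_i=0$.

Let $\hat{\mathcal X}_s$ be the set of distributions $x_s$ with $\mathbb E_{I\sim x_s}\sum_{i\in I}\hat a_i\ge h_s$. If there are none, let it contain all distributions over displays. Define
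$$(FV)(s)=\min\Big\{1,\ \Big\lceil\max_{x_s\in\hat{\mathcal X}_s}C_1\Big(\sum_{i\in I}\hat w_i(V)\Big)\Big\rceil_M\Big\},\tag{1}$$
where $C_1$ is taken over $I\sim x_s$.

> **Algorithm 1: Risk-Averse Upper Confidence Bound**
>
> **Input:** the pools, slots and thresholds, and $\theta,M,\delta$.
>
> **Initialize:** set all $N_i=0$ and call PLAN.
>
> At each view, of a page $s$:
> 1. Display $I\sim\hat x_s$.
> 2. Record the outcomes and increase $N_i$ for $i\in I$.
> 3. If some $n_i$ has changed, call PLAN.
>
> **function** PLAN
> 1. Starting from $V=\mathbf 1$, repeat $V\leftarrow FV$ until $V=FV$. Call the result $\hat V$.
> 2. For each $s$, let $\hat x_s$ attain the maximum in (1) at $\hat V$.

The map $F$ is monotone and $F\mathbf 1\le\mathbf 1$. The iterates therefore decrease on a grid and change at most $|\mathcal S|M$ times.

The maximum in (1) is also easy to compute. The sum $\sum_{i\in I}\hat a_i$ takes at most $L_sM+1$ values. For each value, the knapsack dynamic program finds the display with the largest $\sum_{i\in I}\hat w_i$. The best mixture of these displays solves a linear program. PLAN is called at most $KJ+1$ times in $M$ views, so the number of arithmetic operations is polynomial in $K$ and $M$.

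## 5 Theoretical Analysis

We may suppose that an infinite i.i.d. sequence of outcomes is drawn in advance for each link, and that its $k$th display reveals the $k$th outcome. We start with two concentration inequalities.

**Lemma 1** ([Kleinberg et al., 2008], in the form of [Chen et al., 2018, Lemma 2]). *If $\bar z$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $z$, then $|\bar z-z|\le R(\bar z,n)$ with probability at least $1-2e^{-\gamma/72}$.*

The second inequality places the empirical certainty equivalent between two true ones, with an error of order $1/n$.

**Lemma 2.** *Let $Y,Y_1,\dots,Y_n$ be i.i.d. in $[0,1]$, and let $\hat C=-\ln(\frac1n\sum_ke^{-Y_k})$. Then*
$$\mathbb E\exp\Big(\frac n2\big(C_2(Y)-\hat C\big)\Big)\le1,\qquad 
\mathbb E\exp\Big(\frac n{16}\big[\hat C-C_{1/2}(Y)\big]_+\Big)\le2 .$$

*Proof.* We use $e^u\le1+u+u^2$ for $u\le1$.

Let $U=e^{C_2(Y)-Y}-1\le e-1$. Since $\mathbb E(1+U)^2=1$, we have $\mathbb EU=-\mathbb EU^2/2$. Hence $\mathbb Ee^{U/2}\le1$. Let $U_k$ be the copy of $U$ formed from $Y_k$, and let $\bar U$ be their average. Then
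$$n(C_2(Y)-\hat C)=n\ln(1+\bar U)\le\sum_kU_k ,$$
which gives the first claim.

For the second claim, let $W=e^{(C_{1/2}(Y)-Y)/2}$ and now put $U=1-W^2\le1-1/e$. Since $\mathbb EW=1$, we have $\mathbb EU=-\mathbb E(W-1)^2$. Also
$$U^2\le(1+\sqrt e)^2(W-1)^2\le8(W-1)^2 .$$
Hence $\mathbb Ee^{U/8}\le1$. Finally,
$$n[\hat C-C_{1/2}(Y)]_+=n[-\ln(1-\bar U)]_+\le2\Big[\sum_kU_k\Big]_+ ,$$
and $e^{[z]_+}\le1+e^z$ finishes the proof. ∎

Define the *excess* of link $i$, under the estimates currently in force, by
$$\varepsilon_i=\big[\hat w_i(\hat V)-C_{1/2}(Y_i(\hat V))\big]_+ .$$
Lemma 2 does not apply to it directly, because $\hat V$ depends on the data. The total excess is nevertheless small.

**Lemma 3.** *With probability at least $1-Je^{-\iota}$, the sum of $\varepsilon_i$ over the first $M$ views and the links displayed in them is $O(D\iota^3)$.*

*Proof.* The argument is given in Appendix A. ∎

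Next we show that $\hat V$ is optimistic up to a risk premium. For a policy $x$ of finite mean, put
$$\Psi_\theta(x)=\mathbb E\min\big\{\theta(G^x-\mu(x))^2,\ |G^x-\mu(x)|\big\}\le\theta\,\mathrm{Var}(G^x).$$

**Lemma 4.** *Let $x$ be feasible with $\theta\mu(x)\le1/2$. With probability at least $1-3KJe^{-\iota}$, throughout the first $M$ views,*
$$0\le\hat a_i-a_i\le14R(a_i,N_i+1)\quad\text{for all }i,\tag{2}$$
$$\hat V(s_0)\ge\theta\big(\mu(x)-3\Psi_\theta(x)\big).\tag{3}$$

*Proof.* Apply Lemma 1 to every link and each of the $J$ sample sizes. This gives $\hat a_i\ge a_i$. It also gives $\bar a_i\le2a_i+3\gamma/n_i$, and hence $R(\bar a_i,n_i)\le3R(a_i,n_i)$. Therefore
$$\hat a_i-a_i\le6R(a_i,n_i)+1/M\le7R(a_i,n_i).$$
Since $N_i+1\le2n_i$, we obtain (2). The case $n_i=0$ is immediate.

Let $G^x_s$ be the revenue of a session started at $s$ under $x$. Define the deterministic vector
$$v(s)=C_2(\min\{1,\theta G^x_s\}).$$
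Let $I$ be the first display of that session. For $i\in I$, put
$$Q_i=\min\Big\{1,\ \theta g+\sum_u\min\{1,\theta G_{(u)}\}\Big\}.$$
Here $g$ is the revenue of link $i$, the sum is over the views $u$ that it opens, and $G_{(u)}$ is the revenue of the subtree rooted at $u$. Then $\min\{1,\theta G^x_s\}\le\sum_{i\in I}Q_i$.

Given the outcome of $i$, these subtrees are independent, so the conditional $C_2$ of $Q_i$ is at most $Y_i(v)$. Given $I$, the $Q_i$ are independent. The tower property yields
$$v(s)\le C_2\Big(\sum_{i\in I}C_2(Y_i(v))\Big),\qquad I\sim x_s.\tag{4}$$

By Lemma 2 and Markov's inequality, $\hat w_i(v)\ge C_2(Y_i(v))$ for all links and sample sizes, except with probability $KJe^{-\gamma/2}\le KJe^{-\iota}$. By (2), $x_s\in\hat{\mathcal X}_s$. Since $C_2\le C_1$, inequality (4) gives $v\le Fv$. Monotonicity gives $v\le F^k\mathbf 1$ for all $k$, so $v\le\hat V$.

It remains to bound $v(s_0)$. Let $Z=\theta(G^x-\mu(x))$ and $Z'=\min\{Z,1/2\}$. Since $\theta\mu(x)\le1/2$, we have $|Z'|\le1/2$ and $\min\{1,\theta G^x\}\ge\theta\mu(x)+Z'$. Using $e^{-2z}\le1-2z+4z^2$ for $|z|\le1/2$, we get
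$$v(s_0)-\theta\mu(x)\ge\mathbb EZ'-2\mathbb EZ'^2=-\mathbb E[Z-\tfrac12]_+-2\mathbb EZ'^2\ge-3\,\mathbb E\min\{Z^2,|Z|\}.$$
The right side equals $-3\theta\Psi_\theta(x)$, which proves (3). ∎

We now compare $\hat V$ with the revenue actually collected. Let $\hat V_t$ be the vector in force when session $t$ starts. Charge each view the amount $1/M+\sum_{i\in I}\varepsilon_i$. Call a session *interrupted* if one of its views triggers PLAN. Set $Z_t=\infty$ if session $t$ is interrupted. Otherwise let $Z_t$ be $\theta G_t$ plus the charges of the session.

**Lemma 5.** *With probability at least $1-e^{-\iota}$, for every $T$ such that session $T$ starts,*
$$\sum_{t=1}^T\hat V_t(s_0)\le\sum_{t=1}^T\min\{Z_t,4\}+4\iota .$$

*Proof.* Condition on the past before a view of page $s$, and write $(g_i,\xi_i)$ for the coming revenue and opened views of link $i$. We use in turn $\hat V=F\hat V$, the inequality $C_1\le C_{1/2}$, the definition of $\varepsilon_i$, and the independence of the outcomes given $I$. This gives
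$$\hat V(s)\le C_{1/2}\Big(\frac1M+\sum_{i\in I}\big(\varepsilon_i+\theta g_i+\xi_i^{\top}\hat V\big)\Big).\tag{5}$$

After $k$ views of session $t$, let $W_k$ be the sum of three terms: $\theta$ times its revenue so far, its charges so far, and the sum of $\hat V_t$ over its open views. Then $W_0=\hat V_t(s_0)$.

By (5), $e^{-W_k/2}$ is a supermartingale up to the first time $\tau$ at which the session ends or is interrupted. Given the history $\mathcal F_{t-1}$ at the start of the session, $\tau$ is bounded, because every view increases some $N_i$. Since $Z_t\ge W_\tau$, optional stopping gives
$$\mathbb E\big[e^{-(Z_t-\hat V_t(s_0))/2}\mid\mathcal F_{t-1}\big]\le1 .$$

For $z\in[0,\infty]$ and $w\in[0,1]$,
$$e^{-(\min\{z,4\}-w)/4}\le\tfrac12\big(1+e^{-(z-w)/2}\big).$$
For $z\le4$ this is the AM–GM inequality. For $z>4$ the left side is at most $e^{-3/4}<1/2$. Hence
$$\exp\Big(\frac14\sum_{t\le T}\big(\hat V_t(s_0)-\min\{Z_t,4\}\big)\Big)$$
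is a nonnegative supermartingale, where sessions that never start contribute zero. Ville's inequality proves the claim. ∎

**Theorem 1.** *Fix any site and any feasible policy $x$ with $\theta\mu(x)\le1/2$. With probability at least $1-\delta$, RA-UCB satisfies*
$$\mathrm{Reg}_x(T)\le3T\,\Psi_\theta(x)+O\Big(\frac{D\iota^3}{\theta}\Big),\qquad 
\mathrm{Vio}_s(N)=O\big(\iota\sqrt{K_sh_sN}+\iota^2K_s\big).$$
*These bounds hold simultaneously for all $T$, $s$ and $N$ such that the sessions or views concerned lie within the first $M$ views. The implied constants are absolute.*

*Proof.* Suppose the events of Lemmas 3–5 hold. At most $KJ$ of the $T$ sessions are interrupted, and the charges sum to at most $1+O(D\iota^3)$. Therefore
$$\theta T\big(\mu(x)-3\Psi_\theta(x)\big)\le\sum_{t=1}^T\hat V_t(s_0)\le\theta\sum_{t=1}^TG_t+1+O(D\iota^3)+4KJ+4\iota .$$
Dividing by $\theta$ gives the regret bound.

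For the violation, consider a view of $s$. Let $p_i$ be the probability that it displays link $i$, and let $u=\sum_{i\in\mathcal K_s}p_i/(N_i+1)$. By (2), $x_s$ satisfies the optimistic constraint, so $\sum_ip_i\hat a_i\ge h_s$. If $\sum_ip_ia_i<h_s$, then (2) and the Cauchy–Schwarz inequality give
$$h_s-\sum_ip_ia_i\le14\big(\sqrt{\gamma h_su}+\gamma u\big).\tag{6}$$

For each link, the terms $\mathbb 1\{i\in I\}/(N_i+1)$ sum to at most $1+\ln M\le\iota$. Every $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. By Ville's inequality, the terms $p_i/(N_i+1)$ thus sum to at most $4\iota$, except with probability $e^{-\iota}$. Hence $u$ sums to at most $4\iota K_s$ over the views of $s$. Summing (6) and applying Cauchy–Schwarz gives the violation bound.

The total failure probability is at most $(J+3KJ+1+K)e^{-\iota}\le\delta$. ∎

From here on, $\tilde O$ hides powers of $\iota$.

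**Corollary 1.** *Let $x$ be feasible, with $\mu(x)\le\bar\mu$ and $\mathbb E|G^x-\mu(x)|^p\le\sigma^p$ for some $p\in(1,2]$. With $\theta=\min\{(D/T)^{1/p}/\sigma,\ 1/(2\bar\mu)\}$, the regret bound of Theorem 1 becomes*
$$\tilde O\big(\sigma D^{1-1/p}T^{1/p}+\bar\mu D\big).$$
*For $p=2$ this is $\tilde O(\sigma\sqrt{DT}+\bar\mu D)$. Any known upper bound on $D$ may be used in its place.*

*Proof.* Use $\min\{\theta z^2,|z|\}\le\theta^{p-1}|z|^p$. ∎

An episodic MDP is a site with one page for each state and step, one link for each action, $L_s=1$ and $h_s=0$. Here $D=SAH$ and we can take $M=HT$. Corollary 1 gives regret $\tilde O(\sigma\sqrt{SAHT}+\bar\mu SAH)$ for arbitrary nonnegative rewards, where $\bar\mu$ and $\sigma$ refer only to an optimal policy.

## 6 Minimax Rates

When $D\le2K$, Theorem 1 gives regret $\tilde O(K/\theta+\theta T\sigma^2)$. The next result shows that this trade-off is optimal for every $\theta$, so no algorithm can be optimally tuned for all $\sigma$ at once. It uses the rare-reward construction of Bubeck et al. [2013] and Hadiji and Stoltz [2023]. All thresholds are zero in our lower bounds.

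**Theorem 2.** *Let $K\ge2$ and $16/\sqrt T\le\theta\sigma\le1$. For every algorithm there is a one-page site with $K$ links whose optimal policy $x$ has $\theta\mu(x)\le1/16$ and satisfies one of the following:*

1. *$\mathrm{Var}(G^x)=0$ and $\mathbb E\,\mathrm{Reg}_x(T)>K/\theta$;*
2. *$\mathrm{Var}(G^x)\le\sigma^2$ and $\mathbb E\,\mathrm{Reg}_x(T)\ge\theta T\sigma^2/256$.*

*Proof.* There is one slot, and no link opens a page. Let $r=\theta\sigma^2/32$. On the first site, link 1 always pays $r$ and the others pay nothing. Suppose the expected regret there is at most $K/\theta$. Then some $i\ne1$ has $\mathbb EN_i\le2/(\theta r)$ at the end of the run. Markov's inequality gives $\mathbb P(N_i>T/2)\le1/2$.

On the second site, link $i$ instead pays $2r/q$ with probability $q=\theta r/8$. It is now optimal, with mean $2r$ and variance at most $4r^2/q=\sigma^2$. Couple the two runs until its first payment. Such a payment occurs with probability at most $q\cdot2/(\theta r)=1/4$. On the second site we thus have $N_i\le T/2$ with probability at least $1/4$, so the expected regret is at least $rT/8$. ∎

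Taking $\theta=16\sqrt{K/T}/\sigma$ gives a lower bound of $\sigma\sqrt{KT}/16$ for $T\ge256K$.

We now turn to sites with bounded payments, on which large variance can come only from the length and branching of sessions. Call a site *plain* if each link $i$ is clicked with probability $a_i$, and only a click has an effect. A click pays at most $1$ and opens the link's single destination, if it has one. A plain site is *$B$-bounded* if the expected number of clicks in a session is at most $B-1$, from every starting page and under every adaptive choice of displays.

**Theorem 3.** *For every $T\ge1$, the following hold up to logarithmic factors.*

1. *For $B\ge4$ and $K\ge10$, the minimax expected regret over $B$-bounded sites with at most $K$ links is of order*
$$\min\{BT,\ B^{3/2}\sqrt{KT}\}.$$
2. *Consider plain sites with at most $K$ links and $H$ levels, in which links lead only to the next level and every display has total CTR at most $1$. For $K\ge10H$, the minimax expected regret is of order*
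$$\min\{HT,\ H^{3/2}\sqrt{KT}\}.$$

*RA-UCB attains both rates, together with the violation bound of Theorem 1.*

*Proof.* The lower bounds are proved in Appendix B. The sites in part 2 are $(H+1)$-bounded, so it suffices to prove the upper bound in part 1.

Fix a feasible $x$. Let $m(s)=\mathbb EG^x_s\le B-1$. Let $m_i$ be the value of $m$ at the destination of link $i$, or $0$ if it has none. Under $x$, the revenue so far plus the sum of $m$ over open views is a martingale that ends at $G^x$.

For every display $I$, $B$-boundedness gives $\sum_{i\in I}a_i(1+m_i)\le B$. Given $I$, the variance of a martingale increment is therefore at most
$$\sum_{i\in I}a_i(1+m_i)^2\le B^2 .$$
The random choice of $I$ adds at most $B^2$. The expected number of views is at most $B$, so orthogonality of increments and Fatou's lemma give $\mathrm{Var}(G^x)\le2B^3$.

Apply Corollary 1 with $D\le2K$, $\bar\mu=B$, $\sigma^2=2B^3$, $\delta=1/(2T)$ and $M=\lceil BT^2\rceil$. By Markov's inequality, the $T$ sessions use more than $M$ views with probability at most $1/T$. The regret never exceeds $BT$, so its expectation is $\tilde O(B^{3/2}\sqrt{KT}+BK)$. The last term is dominated when $T\ge K$. When $T<K$, the bound $BT$ is the smaller of the two claimed. ∎

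If every page of a $B$-bounded site has one slot, a session is a path, and its length has second moment at most $2B^2$. The same argument then gives regret $\tilde O(B\sqrt{KT})$. A second slot is thus enough to raise the exponent of $B$ to $3/2$.

## 7 Conclusion

We extended constrained link selection from one page to an arbitrary site. RA-UCB combines optimism about the unknown distributions with aversion to the randomness of a session. Its regret is governed by the number of links and by the moments of the optimal revenue, and it is minimax optimal up to logarithms on plain sites. We have not determined whether $D$ can be replaced by $K$ when links with many random destinations lie on cycles. In that case our bound may lose a factor $\sqrt{|\mathcal S|}$.

## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *FOCS*, 2013.
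- S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- K. Cai, K. Chen, L. Huang, and J. C. S. Lui. Multi-level feedback web links selection problem: Learning and optimization. arXiv:1709.02664, 2017.
- O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- K. Chen, K. Cai, L. Huang, and J. C. S. Lui. Beyond the click-through rate: Web link selection with multi-level feedback. *IJCAI*, 2018. arXiv:1805.01702.
- A. Cohen, Y. Efroni, Y. Mansour, and A. Rosenberg. Minimax regret for stochastic shortest path. *NeurIPS*, 2021.
- Y. Du and W. Chen. Branching reinforcement learning. *ICML*, 2022. arXiv:2202.07995.
- K. Etessami, A. Stewart, and M. Yannakakis. Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. *ICALP*, 2012.
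- Y. Fei, Z. Yang, Y. Chen, and Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2021.
- H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *JMLR*, 2023.
- E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Model-free reinforcement learning for branching Markov decision processes. *CAV*, 2021.
- R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- S. Pliska. Optimization of multitype branching processes. *Management Science*, 1976.
- J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko, and A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.
- Z. Zhang, X. Ji, and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
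- Z. Zhang, Y. Chen, J. D. Lee, and S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.
- Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.
- V. Zhuang and Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. *AISTATS*, 2021.

## A Proof of Lemma 3

A *profile* is a vector $\mathbf n\in\{0,1,2,4,\dots,2^{J-1}\}^K$ of sample sizes. Let $\hat V^{\mathbf n}$ be the output of PLAN with these sizes. It is a function of the outcomes drawn in advance. By induction over the iterations of $F$, the value $\hat V^{\mathbf n}(s)$ depends only on outcomes of links on pages reachable from $s$.

A *schedule* is a sequence of $KJ+1$ profiles that starts at zero and, at each step, moves one coordinate to its next value. There are at most $K^{KJ}$ schedules. The profiles used in the first $M$ views are increasing, so they all lie on one schedule.

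Fix a schedule $\pi$ and a sample size $n=2^j$ with $0\le j<J$. For each link $i$, let $\mathcal V_i$ be the following set of assignments of values to its destinations:

- on the $\Gamma_i$ destinations in its own component, the values are arbitrary multiples of $1/M$ in $[0,1]$;
- on the other destinations, the values are those of $\hat V^{\mathbf n}$ for some $\mathbf n\in\pi$.

Then $|\mathcal V_i|\le(KJ+1)(M+1)^{\Gamma_i}$. Since $Y_i(V)$ depends on $V$ only at destinations of $i$, we may define
$$\Delta^\pi_{i,j}=\max_{V\in\mathcal V_i}\ n\big[\hat C_{i,n}(V)-C_{1/2}(Y_i(V))\big]_+ .$$

Reveal the outcome sequences one link at a time, taking the strongly connected components in reverse topological order. A destination outside the component of link $i$ can reach only components that were revealed earlier. Thus $\mathcal V_i$ is determined before the outcomes of $i$ are revealed, and $\Delta^\pi_{i,j}$ is determined once they are. By Lemma 2,
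$$\mathbb E\big[e^{\Delta^\pi_{i,j}/16}\mid\text{earlier links}\big]\le2(KJ+1)(M+1)^{\Gamma_i}.$$

Multiply these bounds over $i$, apply Markov's inequality, and take a union bound over $\pi$ and $j$. With probability at least $1-Je^{-\iota}$, for all $\pi$ and $j$,
$$\sum_i\Delta^\pi_{i,j}\le16\big(K\ln(2KJ+2)+(D-K)\ln(M+1)+KJ\ln K+\iota\big)=O(D\iota^2).$$

Now let $\pi$ contain the profiles of the actual run. Link $i$ is displayed at most once with $n_i=0$, and then $\varepsilon_i\le1$. It is displayed at most $2^j$ times with $n_i=2^j$. At each of these displays, the restriction of $\hat V$ to the destinations of $i$ lies in $\mathcal V_i$, so $\varepsilon_i\le(\gamma+\Delta^\pi_{i,j})/2^j$. The total excess is therefore at most
$$K+KJ\gamma+\sum_{i,j}\Delta^\pi_{i,j}=O(D\iota^3).\qquad∎$$

## B Lower bounds in Theorem 3

Both constructions have two slots per page and pay $1$ per click. They rest on one testing argument.

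**Lemma 6.** *Consider a page with $k\ge10$ links. Under $\mathbb P_0$ all have CTR $\alpha$. Under $\mathbb P_i$, link $i$ has CTR $\alpha+\epsilon$ instead, where $1/4\le\alpha<\alpha+\epsilon\le1/2$. The rest of the site may be random and has the same law in all cases. Suppose that under $\mathbb P_0$ the page is viewed at least $m$ times with probability at least $0.9$, and that $\epsilon\le\frac1{10}\sqrt{k/m}$. Then*
$$\frac1k\sum_{i=1}^k\mathbb E_i[\text{number of views of the page that omit }i]\ge\frac m8 .$$

*Proof.* Let $A_i$ be the event that the page is viewed at least $m$ times and link $i$ appears in at most half of the first $m$ views. At most three links can appear in more than half. Hence the average of $\mathbb P_0(A_i)$ is at least $0.9(1-3/k)\ge1/2$.

Stop the history at the $m$th view of the page, or at the end of the run if that comes first. These views display at most $2m$ links in total. The average Kullback–Leibler divergence from $\mathbb P_0$ to $\mathbb P_i$ is therefore at most
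$$\frac{2m}k\cdot\frac{16}3\epsilon^2<\frac18 .$$
By Pinsker's and Jensen's inequalities, the average of $\mathbb P_i(A_i)$ is at least $1/4$. On $A_i$, at least $m/2$ views omit $i$. ∎

In both constructions, all links on a page have the same destination, and one of them has a CTR higher by $\epsilon$. Let $m^*$ be the optimal expected revenue from that destination, or $0$ if there is none. Telescoping the optimal values over the views shows that each view omitting the better link adds $\epsilon(1+m^*)$ to the expected regret. Other views add nothing.

**Part 1.** Suppose $T\ge T_0:=BK$. Take one page with $K$ links, all leading back to it. Put
$$\beta=\frac2B,\qquad \alpha=\frac{1-\beta}2,\qquad \epsilon=\frac1{10}\sqrt{\frac{K\beta}T}\le\frac\beta2 .$$
Every display has total CTR at most $1-1/B$, so the site is $B$-bounded. Also $1+m^*=1/(\beta-\epsilon)\ge1/\beta$.

Under $\mathbb P_0$, the sessions are independent Galton–Watson trees with offspring law $\mathrm{Bin}(2,\alpha)$. Their total size has mean $T/\beta$ and variance at most $T/(2\beta^3)$. By Chebyshev's inequality, it is below $T/(2\beta)$ with probability at most $B/T\le0.1$. Lemma 6 applies with $m=\lceil T/(2\beta)\rceil\le T/\beta$. For some choice of the better link, the expected regret is at least
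$$\frac\epsilon\beta\cdot\frac T{16\beta}=\Omega\big(B^{3/2}\sqrt{KT}\big).$$

**Part 2.** Suppose $T\ge T_0:=4HK$. Take a chain of $H$ pages, each with $k=\lfloor K/H\rfloor\ge10$ links leading to the next page. Links on the last page open nothing. Put
$$\epsilon=\frac1{10}\sqrt{\frac kT}\le\frac1{20H},\qquad \alpha=\frac12-\epsilon .$$
Choose the better link on each page independently and uniformly. Every CTR is at most $1/2$. On page $j$,
$$1+m^*=\sum_{l=0}^{H-j}(1-\epsilon)^l\ge0.9(H-j+1).$$

Thin the clicks of the better links down to rate $\alpha$. This shows that, under any algorithm, the number of views of page $j$ dominates generation $j-1$ of $T$ independent Galton–Watson trees with offspring law $\mathrm{Bin}(2,\alpha)$. The same holds if page $j$ has no better link. That generation has mean at least $0.9T$ and variance at most $TH/2$. Since $T\ge40H$, it is below $T/2$ with probability less than $0.1$.

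Apply Lemma 6 to each page with $m=\lceil T/2\rceil$. The expected regret is at least
$$\sum_{j=1}^H0.9\,\epsilon\,(H-j+1)\frac T{16}=\Omega\big(H^2\sqrt{kT}\big)=\Omega\big(H^{3/2}\sqrt{KT}\big).$$

**Short horizons.** Let $\mathcal R(T)$ be the minimax expected regret in either class. Restarting an algorithm shows that $\mathcal R(qT)\le q\mathcal R(T)$ for every integer $q\ge1$. If $T<T_0$, choose $q$ with $T_0\le qT\le2T_0$. The bounds above then give $\mathcal R(T)=\Omega(BT)$ in part 1 and $\mathcal R(T)=\Omega(HT)$ in part 2. ∎
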